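# Fractional Immunization in Almost-Linear Time: Eigenvalue Minimization with Divisible Doses and Log-Convex Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional immunization spreads a budget of partially protective resource over a network so as to minimize the largest eigenvalue of its weighted adjacency matrix. Known fast methods are heuristics or need special instances, while general methods with guarantees rely on generic convex solvers. We obtain speed and near-optimality together when the resource is divisible and the utility functions are log-convex, which includes the standard utility $2^{-x}$.

On every directed network with $E$ edges, we find an allocation within budget whose eigenvalue is at most $1+\varepsilon$ times the optimum, in time $E^{1+o(1)}/\varepsilon$. On every undirected network we reach additive error $\varepsilon$ in time $E^{1+o(1)}\,\mathrm{polylog}(1/\varepsilon)$. Both bounds are deterministic and hide polylogarithmic factors in the budget, $1/\varepsilon$ and the numerical range of the input. Neither depends on the spectral gap or on the conditioning of the eigenvectors. The algorithms are reductions to minimum-cost flow. Conversely, even a crude approximation decides bipartite perfect matching.

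## 1 Introduction

How much computation does it take to share out an imperfect protection over a network in the best possible way? Prakash, Adamic, Iwashyna, Tong and Faloutsos [1] met this question for hospitals that pass resistant bacteria to each other through patient transfers. Giving $x$ units of resource to a hospital multiplies its incoming edges by a utility $f(x)$. Their problem MIN-CONN asks for the allocation of $k$ units that minimizes the largest eigenvalue of the resulting matrix.

They sought a method that is both near-optimal and linear in the size of the network. Their algorithm SMART-ALLOC allocates $r$ units according to the current eigenvectors, recomputes the eigenvectors, and repeats. It does well in their experiments, but they prove no guarantee on the final eigenvalue. Its running time is also proportional to $k$, which, as they point out, can be arbitrarily large because the resource can be divided arbitrarily finely.

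We treat this divisible problem for all *log-convex* utilities, including the choice $f(x)=2^{-x}$ of [1]. For this class we give algorithms that are provably near-optimal and take almost-linear time, with only polylogarithmic dependence on the budget (Table 1).

| Method | Instances | Guarantee | Time |
|---|---|---|---|
| SMART-ALLOC [1] | directed, whole units | none proved in [1] | $kE/r+kN$ |
| Geometric programming [5] | directed, divisible | high accuracy | generic convex solver |
| Ma, Liu and Olshevsky [6] | a lockdown model | optimal cost | nearly linear under a "high-spread" assumption, otherwise $N^3$ |
| **FLOW-ALLOC** | directed, divisible, log-convex | factor $1+\varepsilon$ | $E^{1+o(1)}/\varepsilon$ |
| **PATH-ALLOC** | undirected, divisible, log-convex | additive error $\varepsilon$ | $E^{1+o(1)}$ |

*Table 1: Methods for $N$ nodes and $E$ edges. Times omit polylogarithmic factors, including those in $1/\varepsilon$.*

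The undirected result is the harder one. It solves the problem to any prescribed number of digits, and it removes the cubic bottleneck in the lockdown problem of [6]. All our guarantees concern the eigenvalue. We make no claim about the expected number of infections, for which [1] uses the eigenvalue as a surrogate.

We discuss earlier work in § 2 and state the problem and a hardness result in § 3. The algorithms are outlined in § 4 and detailed in § 5. Consequences follow in § 6 and conclusions in § 7. All proofs are in the appendix.

## 2 Related Work

Briefly, the divisible problem has long been known to be convex. We know of no earlier almost-linear algorithm for it on general networks, directed or undirected.

**Immunization.** Tong et al. [2] gave a heuristic for deleting nodes to lower the eigenvalue, and Saha et al. [3] gave logarithmic bicriteria approximations. For divisible resources, convexity follows from a theorem of Kingman [4], and Preciado et al. [5] cast the problem as a geometric program. The closest fast algorithm is that of Ma, Liu and Olshevsky [6]. They reduce their lockdown problem to matrix balancing when the constraints $f\le1$ can be ignored, and otherwise use a covering semidefinite program. Those constraints matter most when the budget is scarce and most nodes receive nothing.

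**Nonnegative matrices.** Matrix scaling and balancing have almost-linear algorithms [7, 12]. Ahmadinejad et al. [8] compute the Perron root of a fixed matrix to high accuracy in almost-linear time, up to a polylogarithmic factor in the condition number of its eigenvectors. That number can be exponential in $N$. Recent work treats parallel M-matrix scaling [9] and $p\to q$ norms [10].

**Flows.** Our subroutine is minimum-cost flow [12, 13, 14]. Fast algorithms are also known for convex costs that separate over edges [11, 12], and reductions from separable convex to linear problems are classical [15, 16]. Lemma 1 is a convenient form of these known facts. The natural dual of MIN-CONN is not a sum of concave edge terms, so they do not apply to it directly.

**Borrowed ideas.** Our dual is the variational formula for the Perron root [17, 18]. The directed algorithm uses multiplicative weights [19]. Cancelling part of an objective with a relative-entropy term is the idea behind the Blahut–Arimoto algorithm [20]. Alternating smoothing with a correction that respects constraints is in the spirit of monotone multigrid [21], and our median rule is the minmod limiter of numerical analysis. The new ingredients are the reductions themselves, the coordinatewise stability of the barrier path (Lemma 4), and a contraction rate that holds on every undirected network (Lemma 5).

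## 3 Problem Formulation and Hardness Result

### 3.1 The problem

Let $A$ be a nonnegative $N\times N$ matrix with $E$ positive entries. The network is *undirected* if $A$ is symmetric. Edges that lie on no cycle do not affect eigenvalues, so we delete them, along with any nodes left without edges. We assume that something remains. Each component is then strongly connected.

Node $i$ has a non-increasing utility $f_i:[0,k]\to(0,1]$ with $f_i(0)=1$. We assume that $f_i$ is *log-convex*, meaning that $\varphi_i=-\ln f_i$ is concave. Examples are $2^{-cx}$, $(1+cx)^{-a}$, either of these with a floor, and $f_i\equiv1$ for a node that cannot be treated. The all-or-nothing utility in the NP-completeness proof of [1] is excluded.

**PROBLEM 1 (MIN-CONN, divisible version).** *An allocation is a real vector $m\ge0$ with $\sum_i m_i\le k$. Let $\lambda(m)$ be the spectral radius of $AF$, where $F=\mathrm{diag}(f_i(m_i))$. Find an allocation attaining $\lambda^*=\min_m\lambda(m)$.*

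**Input size.** Fix $0<\varepsilon<1$. Let $L\ge2$ be such that $2^L$ bounds $N$, $k$, $1/k$, $1/\varepsilon$, the edge weights, their reciprocals, and the slopes of the $\varphi_i$. We assume that the weights and the $\varphi_i$ can be evaluated to $b$ bits in time $(b+L)^{O(1)}$. A number is *moderate* if its absolute value is $2^{O(L)}$.

**Flow calls.** A *flow call* finds an optimal integral flow and optimal integral node potentials for a minimum-cost flow problem with $O(EL)$ arcs and $O(L)$-bit integer data. We include with each call $EL^{O(1)}$ further operations.

With $M$ arcs, capacities and demands at most $U_0$, and costs at most $C_0$ in absolute value, exact minimum-cost flow takes deterministic time $M^{1+o(1)}\log U_0\log C_0$ [13, Theorem 1.1]. The potentials are distances in the residual graph, which one more such computation provides. A flow call therefore takes time $E^{1+o(1)}L^{O(1)}$. The recent preprint [14, Theorem 2.1] gives expected time $EL^{O(1)}$, and with it all our bounds become nearly linear.

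### 3.2 MIN-CONN is as hard as perfect matching

A flow problem is already hidden in the simplest instances.

**THEOREM 1.** *Let $A$ be the adjacency matrix of an undirected bipartite graph with $n\ge2$ nodes on each side. Let $f_i(x)=2^{-x}$ and $k=4n^2(n-1)$. From any allocation with $\lambda(m)\le2^n\lambda^*$, one pass over the edges decides whether the graph has a perfect matching.*

*Proof.* See Appendix A.

## 4 Proposed Method—Overview

### 4.1 Algorithm FLOW-ALLOC

An eigenvalue bound is certified by a diagonal similarity that makes every row sum small. Controlling a weighted *average* of the row sums is easier. The best doses and the best similarity can then be found together by flow calls. FLOW-ALLOC does this repeatedly, reweights the rows, and averages its answers.

**THEOREM 2.** *For every directed instance of Problem 1 with log-convex utilities, $L^{O(1)}/\varepsilon$ flow calls produce an allocation $m$ and a number $\hat\lambda$ (given by its logarithm) with*
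$$\lambda(m)\le\hat\lambda\le(1+\varepsilon)\lambda^*.$$
*The deterministic running time is $E^{1+o(1)}L^{O(1)}/\varepsilon$.*

### 4.2 Algorithm PATH-ALLOC

To remove the factor $1/\varepsilon$, we follow a barrier path in the dual. A maximum principle shows that the path moves slowly in *every* coordinate, so $O(L^2)$ stages suffice.

Within a stage we alternate two steps. An entropic flow step corrects errors that vary sharply from node to node, and a Laplacian step corrects errors that vary slowly. One of them always removes a constant fraction of the remaining error.

**THEOREM 3.** *For every undirected instance of Problem 1 with log-convex utilities, $L^{O(1)}$ flow calls produce an allocation $m$ and a number $\hat\lambda$ with*
$$\lambda(m)\le\hat\lambda\le\lambda^*+\varepsilon.$$
*The deterministic running time is $E^{1+o(1)}L^{O(1)}$, which is polylogarithmic in $1/\varepsilon$.*

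## 5 Proposed Method—Theorems and Proofs

The proofs for this section are in Appendix B.

### 5.1 Shared tools

A *tension* on a directed graph assigns to each arc the difference of node potentials across it.

**LEMMA 1.** *Consider a graph with $O(E)$ arcs. Each arc $a$ has a convex cost $c_a$ on a closed interval with $O(L)$-bit binary endpoints. Suppose $c_a$ can be evaluated to $b$ bits in time $(b+L)^{O(1)}$, and $|c_a(t)-c_a(t')|\le2^{O(L)}|t-t'|^{1/2}$. Given a feasible $O(L)$-bit circulation and $\delta=2^{-O(L)}$, $O(L)$ flow calls find a feasible circulation whose cost is within $\delta$ of the minimum. The same holds for tensions.*

Both algorithms test a guess $\Lambda$ for $\lambda^*$. Put $B=A/\Lambda$, $\eta=\varepsilon2^{-2L}$ and $U=\lceil2k/\varepsilon\rceil$. For $x,s\in\mathbb R^N$ define
$$r_i(x,s)=\sum_jB_{ij}e^{x_j-x_i-s_i},\qquad h_i(s_i)=\min_{0\le m\le k}\big[m+U(s_i-\varphi_i(m))_+\big].$$

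The $r_i$ are the row sums of a matrix similar to $B\,\mathrm{diag}(e^{-s})$. The function $h_i$ is the price of protection level $s_i$, with any shortfall charged at the high rate $U$. It is nonnegative, non-decreasing, convex and $U$-Lipschitz, and it can be evaluated by one-dimensional search.

Call $(x,s)$ a *certificate* if
$$\max_ir_i(x,s)\le e^{\varepsilon/2}\quad\text{and}\quad\sum_ih_i(s_i)\le k(1+\eta/2).$$

**LEMMA 2.** *(a) If $\Lambda\ge\lambda^*$, there are an allocation $m^*$ and moderate vectors $x^*,s^*$ with $s_i^*=\varphi_i(m_i^*)$ and $r_i(x^*,s^*)\le1$ for all $i$, and with $\sum_ih_i(s_i^*)\le k$.*

*(b) Suppose a test outputs a certificate whenever $\Lambda\ge\lambda^*$. Then $O(L)$ tests give an allocation $m$ and a number $\hat\lambda$ with $\lambda(m)\le\hat\lambda\le e^{5\varepsilon}\lambda^*$.*

We stop a test if it exceeds the time that our analysis guarantees for $\Lambda\ge\lambda^*$.

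### 5.2 Directed networks—Details

For weights $\nu\ge0$ let $J_\nu(x,s)=\sum_i\nu_ir_i(x,s)+\sum_ih_i(s_i)$. Writing $y=x+s$ gives
$$J_\nu=\sum_{i,j}\nu_iB_{ij}e^{x_j-y_i}+\sum_ih_i(y_i-x_i).$$
This is a separable convex function of a tension on $2N$ nodes.

**Algorithm 1** (the test of FLOW-ALLOC)

1. Set $\delta=\eta k/6$ and $\nu_i=\delta/N$ for all $i$.
2. For $t=1,\dots,T$:
   - Use Lemma 1 to find $(x^t,s^t)$ with $J_\nu(x^t,s^t)\le\sum_i\nu_i+k+\delta$.
   - Replace each $\nu_i$ by $\nu_ir_i(x^t,s^t)$, rounded up by at most $\delta/N$.
3. Return the average of the pairs $(x^t,s^t)$.

**LEMMA 3.** *For a suitable $T=O(L/\varepsilon)$ and any guess $\Lambda\ge\lambda^*$ with moderate logarithm, Algorithm 1 returns a certificate using $O(LT)$ flow calls.*

Lemmas 2 and 3 give Theorem 2 after rescaling $\varepsilon$.

### 5.3 Undirected networks—Details

Call a symmetric instance *padded* if every node has a loop and all $\varphi_i\le S$ for some $S=O(L)$. The proof of Theorem 3 reduces to this case. For a padded instance $\lambda^*\ge2^{-O(L)}$, so we need only guesses for which the positive entries of $B$ and their reciprocals are moderate.

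A *flow* now means a symmetric matrix $z\ge0$ that vanishes wherever $B$ does. Its *loads* are $\mu_i=\sum_jz_{ij}$. Sums over $i,j$ run over ordered pairs with $B_{ij}>0$.

A flow is *Gibbs* if $z_{ij}=B_{ij}w_iw_j$ for some $w>0$. For such a flow put
$$P_{ij}=\frac{z_{ij}}{\mu_i},\qquad\sigma_i=\ln\frac{(Bw)_i}{w_i}=\ln\frac{B_{ii}}{P_{ii}}.$$
Then $r_i(\ln w,\sigma)=1$ for all $i$. So it suffices to find a Gibbs flow whose protection levels $\sigma$ are affordable.

#### 5.3.1 A stable path

The convex conjugate of $h_i$ is
$$\psi_i(\mu)=\max_{0\le m\le k}\,[\mu\varphi_i(m)-m]\quad\text{for }0\le\mu\le U,$$
and $+\infty$ elsewhere. For $\theta>0$ define
$$H(z)=\sum_{i,j}z_{ij}\ln\frac{B_{ij}\mu_i}{z_{ij}},\qquad g_i(\mu)=\psi_i(\mu)-\theta\ln\mu,\qquad\Omega_\theta(z)=H(z)-\sum_ig_i(\mu_i).$$
Let $R=S+1+\max_i|\ln B_{ii}|$, which is $O(L)$.

**LEMMA 4.** *For $0<\theta\le UR$, the function $\Omega_\theta$ has a unique maximizer $z(\theta)$, and it is Gibbs. Its loads $\mu(\theta)$ and levels $\sigma(\theta)$ satisfy:*

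*(a) $\theta/R\le\mu_i(\theta)\le U$. In particular $\mu_i(UR)=U$.*

*(b) $|\ln\mu_i(\theta')-\ln\mu_i(\theta)|\le R\,|\ln\theta'-\ln\theta|$ for all $i$ and all $0<\theta'\le UR$.*

*(c) If $\Lambda\ge\lambda^*$, then $\sum_ih_i(\sigma_i(\theta))\le k+N\theta$.*

#### 5.3.2 A cycle that always makes progress

Fix $\theta$ and a vector $\nu$ with $0<\nu_i\le U$. Restrict the loads to the box $\mathcal B=\prod_i[\nu_i/2,\min(2\nu_i,U)]$, setting $g_i=+\infty$ outside its interval. The *gap* of a flow is the amount by which its value falls short of the maximum of $\Omega_\theta$ under this restriction.

**Algorithm 2** (CYCLE). *Input:* a flow $z^0$ with loads $\mu^0\in\mathcal B$.

1. **Smooth.** Let $z$ maximize $\Omega_\theta(z)-\sum_i\big[\mu_i\ln(\mu_i/\mu_i^0)-\mu_i\big]$. This flow is Gibbs. Let $\mu,P,\sigma$ belong to it.
2. **Correct.** Define
$$\ell_i(a_i)=\sigma_i\mu_ia_i-g_i\big(\mu_i(1+a_i)\big)+g_i(\mu_i),\qquad\mathcal E(a)=\sum_{i,j}z_{ij}(a_i-a_j)^2,$$
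and $Q(a)=\sum_i\ell_i(a_i)-\mathcal E(a)/32$. Find $a$ with $Q(a)\ge\frac12\max Q$.
3. **Repair.** Let $\gamma_{ij}$ be the median of $0,a_i,a_j$, and put $z'_{ij}=z_{ij}(1+\gamma_{ij}/256)$.
4. Return whichever of $z,z'$ has the larger value of $\Omega_\theta$.

In step 1 the terms $\mu_i\ln\mu_i$ cancel, leaving a separable circulation problem. Step 2 is a separable tension problem. Lemma 1 solves both.

**LEMMA 5.** *CYCLE returns a flow with loads in $\mathcal B$ whose gap is at most $1-1/2048$ times that of $z^0$.*

**LEMMA 6.** *Suppose $\theta\le UR$, the numbers $1/\theta$ and $1/\nu_i$ are moderate, $\nu$ has $O(L)$-bit entries, and $\mu(\theta)\in\mathcal B$. Then $O(L^2)$ flow calls compute $z(\theta)$ to any entrywise relative accuracy $2^{-O(L)}$.*

#### 5.3.3 PATH-ALLOC

The test starts from $\theta=UR$ and $\nu_i=U$. Each stage lowers $\ln\theta$ by an amount between $1/(3R)$ and $1/(2R)$, computes $z(\theta)$ by Lemma 6, and resets $\nu$ to the computed loads, rounded down to a fixed $O(L)$-bit precision. Once $\theta\le\eta k/(4N)$, the test outputs the computed pair $(\ln w,\sigma)$. Appendix B deduces Theorem 3 from this.

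## 6 Consequences

**Heterogeneous nodes.** Theorem 3 covers $A=D_1WD_2$, with $W$ symmetric and $D_1,D_2$ positive diagonal. Indeed $AF$ is similar to $DWDF$ for $D=(D_1D_2)^{1/2}$. Nodes may therefore differ in population, infectivity and susceptibility.

**Lockdowns.** For the SIS model, the constrained problem of [6] has the form
$$\min\sum_lc_l(1/F_{ll}-1)\quad\text{subject to}\quad0<F_{ll}\le1,\quad\lambda_{\max}(\tau FD_1\tau^TD_2)\le\Lambda.$$
Here $\tau$ is the matrix of travel rates, and $F,D_1,D_2$ are positive diagonal matrices.

Let $M=D_2^{1/2}\tau D_1^{1/2}$, and form the undirected bipartite network with weights $M$. Give utility $1$ to the row nodes and $1/(1+x/c_l)$ to column node $l$. The square of its eigenvalue is $\lambda_{\max}(MFM^T)$, which is the constrained quantity.

Bisection on $k$ with Theorem 3 now finds a lockdown that exceeds the optimal cost, and the bound $\Lambda$, by at most $\varepsilon$. The time is almost linear in the number of nonzero travel rates, and polylogarithmic in $1/\varepsilon$ and the range of the data. No high-spread assumption is needed.

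**The Perron root.** Taking $f_i\equiv1$ in Theorem 2 approximates the spectral radius of a nonnegative matrix within a factor $1+\varepsilon$ in time $E^{1+o(1)}L^{O(1)}/\varepsilon$. Compared with [8], this pays $1/\varepsilon$ but has no dependence on the eigenvectors.

**Whole units.** For $k\ge1$, rounding every dose down multiplies the eigenvalue by at most $\max_i1/f_i(1)$, by concavity of the $\varphi_i$. This loss tends to 1 as the unit of resource shrinks.

## 7 Conclusion

With divisible doses and log-convex utilities, near-optimal fractional immunization takes almost-linear time. On undirected networks the dependence on accuracy is polylogarithmic, and on directed networks it is nearly linear in $1/\varepsilon$. These results are theoretical, and we have not implemented the algorithms.

We did not obtain polylogarithmic dependence on $1/\varepsilon$ for directed networks. Both the maximum principle and the repair step use symmetry, and removing that assumption is the main question left open.

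# Appendix

## A Proofs from Section 3

**Proof of Theorem 1.** We claim that a perfect matching exists if and only if some edge has $m_i+m_j\le k/n$. If there is a perfect matching, one of its $n$ edges has this property.

Suppose there is none. By König's theorem there is a vertex cover of at most $n-1$ nodes. Give each of them $k/(n-1)=4n^2$ units. The matrix $F^{1/2}AF^{1/2}$ is similar to $AF$ and has entries at most $2^{-2n^2}$, so $\lambda^*\le n2^{-2n^2}$. For the given allocation $m$, every edge therefore satisfies
$$2^{-(m_i+m_j)/2}\le\lambda(m)\le2^n\,n\,2^{-2n^2}<2^{-2n(n-1)}.$$
Hence $m_i+m_j>4n(n-1)=k/n$. ∎

## B Proofs from Section 5

**Proof of Lemma 1.** Work on a binary grid of step $\beta=2^{-O(L)}$ that contains the starting point and all endpoints. By total unimodularity, any feasible circulation or tension can be rounded to a feasible one on the grid, moving each coordinate by at most $\beta$. For small $\beta$, the grid optimum is thus within $\delta/2$ of the true optimum.

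Let $z$ be the current grid point, and put $d_a(t)=c_a(z_a+t)-c_a(z_a)$. Let $\hat d_a$ interpolate $d_a$ linearly between the following breakpoints: $0$, the two ends of its domain, and all points $\pm2^j\beta$ ($j\ge0$) in its domain. Then $\hat d_a$ is convex, has $O(L)$ pieces, and satisfies $\hat d_a\ge d_a$.

For a feasible grid value $t>0$, the largest breakpoint $p\le t$ has $p\ge t/2$. Convexity gives
$$\hat d_a(t/2)\le\frac{t}{2p}\,d_a(p)\le\frac12d_a(t).$$
The case $t<0$ is symmetric. Apply this to the step from $z$ to a grid optimum. It follows that a step minimizing $\sum_a\hat d_a$ at least halves the excess cost over that optimum.

Over circulations, minimizing $\sum_a\hat d_a$ is a minimum-cost flow problem with one arc per piece. Over tensions it is the linear programming dual of such a problem, and is solved by the optimal potentials [16]. In both cases integrality puts the step on the grid.

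We compute the slopes to $O(L)$ bits, keeping them monotone, so that each round suffers an additive error of at most $\delta/8$. The initial excess is moderate. After $O(L)$ rounds it is at most $\delta/2$. ∎

**Proof of Lemma 2.** (a) Take an optimal allocation $m^*$ and $s_i^*=\varphi_i(m_i^*)\le2^{2L}$. Then $h_i(s_i^*)\le m_i^*$.

On each component, let $e^{x^*}$ be a Perron vector of $\mathrm{diag}(e^{-s^*})B$ with one entry equal to 1. Then $r_i(x^*,s^*)\le\lambda^*/\Lambda\le1$. In particular $x_j^*-x_i^*\le s_i^*-\ln B_{ij}$ on every edge. All guesses used below have moderate logarithm, so strong connectivity makes $x^*$ moderate.

(b) We check each output numerically. The check accepts every certificate, and accepts only pairs with $\max_ir_i\le e^\varepsilon$ and $\sum_ih_i(s_i)\le k(1+\eta)$.

For an accepted pair, one-dimensional searches give $m_i'\in[0,k]$ with
$$\sum_i\big[m_i'+U(s_i-\varphi_i(m_i'))_+\big]\le k(1+2\eta)\le2k.$$
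Thus $\varphi_i(m_i')\ge s_i-\varepsilon$. The vector $m=m'/(1+2\eta)$ is an allocation, and concavity gives
$$\varphi_i(m_i)\ge\varphi_i(m_i')-2\eta\,2^{2L}\ge s_i-3\varepsilon.$$
A spectral radius is at most the largest row sum, so $\lambda(m)\le e^{4\varepsilon}\Lambda$.

A failed test proves $\Lambda<\lambda^*$. Also $2^{-L}\exp(-2^{2L})\le\lambda^*\le2^{2L}$. So $O(L)$ bisection steps on $\ln\Lambda$ find an accepted guess with $\Lambda\le e^\varepsilon\lambda^*$. Return $\hat\lambda=e^{4\varepsilon}\Lambda$. ∎

**Proof of Lemma 3.** We first show that each minimization succeeds. Restrict $x_j-y_i$ to $[-M,\lceil-\ln B_{ij}\rceil]$ and $y_i-x_i$ to $[-M,M]$, where $M$ is a sufficiently large moderate integer. The point $x_i=0$, $y_i=M$ is feasible. So is the pair from Lemma 2(a), and it has $J_\nu\le\sum_i\nu_i+k$. While $\nu$ is moderate, the costs have moderate Lipschitz constants on these intervals. Lemma 1 then supplies $(x^t,s^t)$.

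Let $\nu^t$ be the weights after round $t$. By construction,
$$\sum_i\nu_i^t+\sum_ih_i(s_i^t)\le\sum_i\nu_i^{t-1}+k+2\delta.$$
So the weights stay moderate. Summing over $t$ gives
$$\sum_i\nu_i^T+\sum_{t,i}h_i(s_i^t)\le T(k+3\delta)=Tk(1+\eta/2).$$
By convexity, the average $(\bar x,\bar s)$ satisfies $\sum_ih_i(\bar s_i)\le k(1+\eta/2)$.

We also have $(\delta/N)\prod_tr_i(x^t,s^t)\le\nu_i^T\le2Tk$. Since $\ln r_i$ is convex,
$$r_i(\bar x,\bar s)\le(12TN/\eta)^{1/T}.$$
This is at most $e^{\varepsilon/2}$ for a suitable power of two $T=O(L/\varepsilon)$. ∎

### Three facts about flows

*An identity.* Given $(x,s)$, put $P_{ij}=B_{ij}e^{x_j-x_i-s_i}/r_i(x,s)$. For a flow $\hat z$ with loads $\hat\mu$, define
$$D(\hat z)=\sum_{i,j}\hat z_{ij}\ln\frac{\hat z_{ij}}{\hat\mu_iP_{ij}}.$$
As a sum of relative entropies, $D$ is nonnegative and convex. Symmetry gives $\sum_{i,j}\hat z_{ij}(x_i-x_j)=0$, and hence
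$$H(\hat z)=\sum_i\hat\mu_i\big(s_i+\ln r_i(x,s)\big)-D(\hat z).\tag{1}$$
In particular $H$ is concave. For a Gibbs flow $z$, the choice $(x,s)=(\ln w,\sigma)$ recovers its matrix $P$ and gives
$$H(\hat z)=\sum_i\hat\mu_i\sigma_i-D(\hat z),\qquad D(z)=0.\tag{2}$$

*Optimality.* Let $G_i$ be closed convex functions. Suppose $z$ maximizes $H(z)-\sum_iG_i(\mu_i)$ and has positive loads. Then
$$z\text{ is Gibbs, and }\sigma_i\in\partial G_i(\mu_i)\text{ for all }i.\tag{3}$$

To see this, fix the loads. Since every node has a loop, some flow with these loads is positive on all edges. The function $-t\ln t$ has infinite slope at zero, so $z$ is also positive on all edges. The Lagrange conditions read $\ln(B_{ij}/z_{ij})=(\alpha_i+\alpha_j)/2$ for some $\alpha$, which is the Gibbs form. Finally, vary $z_{ii}$ alone. This changes only the load $\mu_i$, and $\partial H/\partial z_{ii}=\sigma_i$.

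*Size.* Suppose a Gibbs flow has loads in $[2^{-O(L)},U]$. Then $w_j\le\sqrt{U/B_{jj}}$ and $w_i=\mu_i/(Bw)_i$. So
$$z_{ij}\ge2^{-O(L)}\text{ on every edge.}\tag{4}$$

**Proof of Lemma 4.** A maximizer exists by compactness, and the barrier makes its loads positive. The loads are unique because $H$ is concave and the $g_i$ are strictly convex. For fixed loads $H$ is strictly concave, so the flow is unique. By (3) it is Gibbs, and
$$\sigma_i+\theta/\mu_i\in\partial\psi_i(\mu_i).\tag{5}$$

(a) If $\mu_i=U$, then $\theta/\mu_i\le R$ by assumption. If $\mu_i<U$, the slopes of $\psi_i$ at $\mu_i$ are at most $S$. Since $\sigma_i\ge\ln B_{ii}$, condition (5) gives $\theta/\mu_i\le S-\ln B_{ii}\le R$.

(b) Mark quantities at $\theta'$ with a prime. Put
$$\tau=\ln\frac{\theta'}{\theta},\qquad\xi_i=\ln\frac{w_i'}{w_i},\qquad\zeta_i=\ln\frac{(Bw')_i}{(Bw)_i}=\ln\sum_jP_{ij}e^{\xi_j}.$$
Then $b_i:=\ln(\mu_i'/\mu_i)=\xi_i+\zeta_i$, and $\sigma_i'-\sigma_i=b_i-2\xi_i$.

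By (a) and the mean value theorem, $\theta'/\mu_i'-\theta/\mu_i=c_i(\tau-b_i)$ with $0<c_i\le R$. Since $\partial\psi_i$ is monotone, (5) yields
$$b_i\big(b_i-2\xi_i+c_i(\tau-b_i)\big)\ge0.\tag{6}$$

Let $M=\max_j|\xi_j|$, so that $|b_j|\le2M$ for all $j$. We may assume $M>0$. Exchanging $\theta$ and $\theta'$ if necessary, choose $i$ with $\xi_i=M$. Since $P_{ii}>0$, we have $-M<\zeta_i\le M$, and so $0<b_i\le2M$. Now (6) gives
$$0\le2M-b_i\le c_i(\tau-b_i).$$
Thus $b_i\le\tau$, and $2M\le b_i+R(\tau-b_i)\le R\tau$.

(c) Monotonicity of $h_i$, Fenchel's equality for (5), and (2) give
$$\sum_ih_i(\sigma_i)\le\sum_ih_i(\sigma_i+\theta/\mu_i)=H(z)+N\theta-\sum_i\psi_i(\mu_i).$$
Applying (1) to the pair from Lemma 2(a) gives
$$H(z)\le\sum_i\mu_i\varphi_i(m_i^*)\le\sum_i\psi_i(\mu_i)+k.\qquad∎$$

**Proof of Lemma 5.** By (3), the flow $z$ of step 1 is Gibbs. Let $\Gamma$ be its gap, and let $p=\Omega_\theta(z)-\Omega_\theta(z^0)$. The gap of $z^0$ is then $\Gamma+p$. By (2), any flow $\hat z$ with loads $\mu_i(1+\hat a_i)$ in $\mathcal B$ satisfies
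$$\Omega_\theta(\hat z)-\Omega_\theta(z)=\sum_i\ell_i(\hat a_i)-D(\hat z).\tag{7}$$

*Step 1: little progress implies small slopes.* Put $\rho_i=\ln(\mu_i/\mu_i^0)$, so $|\rho_i|\le\ln4$. By (3), $\sigma_i-\rho_i\in\partial g_i(\mu_i)$. Thus $\mu_i\rho_i$ is a supergradient at $0$ of the concave function $\ell_i$, and $\ell_i(0)=0$. Taking $\hat z=z^0$ in (7) gives
$$p\ge\sum_i\mu_i\rho_i(1-e^{-\rho_i})\ge\frac12\sum_i\mu_i\rho_i^2.\tag{8}$$

*Step 2: $Q$ detects the whole gap.* Let $\hat z$ be optimal in $\mathcal B$, and put $t_i=\sqrt{1+\hat a_i}\le2$. Note that $\hat\mu_iP_{ij}=t_i^2z_{ij}$. Using the symmetry of $\hat z$ and then $u\ln(u/v)\ge u-v$,
$$D(\hat z)=\sum_{i,j}\hat z_{ij}\ln\frac{\hat z_{ij}}{t_it_jz_{ij}}\ge\sum_{i,j}z_{ij}(t_i^2-t_it_j)=\frac12\sum_{i,j}z_{ij}(t_i-t_j)^2.$$
Since $|\hat a_i-\hat a_j|\le4|t_i-t_j|$, this is at least $\mathcal E(\hat a)/32$. By (7), $\max Q\ge\Gamma$.

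For the vector $a$ chosen by the algorithm, put $K=\sum_i\ell_i(a_i)$. Since $Q(a)\ge\Gamma/2\ge0$,
$$K\ge\Gamma/2,\qquad\mathcal E(a)\le32K.\tag{9}$$
If $p\ge K/256$, then $p\ge\Gamma/512$. So $\Gamma\le\frac{512}{513}(\Gamma+p)$, and $z$ already suffices. Assume from now on that $p<K/256$.

*Step 3: the repair keeps half the gain.* The median $\gamma_{ij}$ lies between $0$ and $a_i$, and also between $a_i$ and $a_j$. So $a_i'=\sum_jP_{ij}\gamma_{ij}$ lies between $0$ and $a_i$, and
$$\sum_i\mu_i(a_i'-a_i)^2+\sum_{i,j}z_{ij}(\gamma_{ij}-a_i')^2=\sum_{i,j}z_{ij}(\gamma_{ij}-a_i)^2\le\mathcal E(a).\tag{10}$$

The concave function $t\mapsto\ell_i(t)-\mu_i\rho_it$ is largest at $0$. It is therefore at least as large at $a_i'$ as at $a_i$. Cauchy–Schwarz with (8)–(10) gives
$$\sum_i\ell_i(a_i')\ge K-\sum_i\mu_i\rho_i(a_i-a_i')\ge K-\sqrt{2p\cdot32K}\ge K/2.$$

*Step 4: a short step realizes it.* Let $\kappa=1/256$. Since $\gamma$ is symmetric and $\gamma_{ij}\ge-3/4$, the matrix $z'$ is a flow. Its loads $\mu_i(1+\kappa a_i')$ lie in $\mathcal B$. Concavity gives $\sum_i\ell_i(\kappa a_i')\ge\kappa K/2$.

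Relative entropy is at most the $\chi^2$-divergence, so (9) and (10) give
$$D(z')\le\sum_{i,j}\frac{\kappa^2z_{ij}(\gamma_{ij}-a_i')^2}{1+\kappa a_i'}\le2\kappa^2\mathcal E(a)\le64\kappa^2K.$$
By (7),
$$\Omega_\theta(z')-\Omega_\theta(z)\ge\frac K{512}-\frac K{1024}\ge\frac\Gamma{2048}.$$
Since $p\ge0$, the lemma follows. ∎

**Proof of Lemma 6.** We first run CYCLE in finite precision, with an additive loss of any prescribed $\delta=2^{-O(L)}$.

The objective of step 1 is
$$\sum_{i,j}z_{ij}\ln\frac{B_{ij}}{z_{ij}}+\sum_i\big[\mu_i(1+\ln\mu_i^0)-g_i(\mu_i)\big].$$
Split each node into an entrance and an exit, joined by an arc carrying $\mu_i$. Let $z_{ij}\in[0,U]$ run from the exit of $i$ to the entrance of $j$. Circulations in this graph are the matrices whose $i$-th row sum equals their $i$-th column sum for every $i$. Averaging such a matrix with its transpose preserves the loads and does not lower the objective.

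So Lemma 1, started from the diagonal flow with loads $\nu$, gives a nearly optimal flow $\tilde z$ whose loads $\tilde\mu$ lie exactly in $\mathcal B$. The objective is $(1/U)$-strongly concave. We can therefore ensure that $\tilde z$ is entrywise within $\beta$ of the exact maximizer $z$, for any prescribed $\beta=2^{-O(L)}$.

Step 2 is a tension problem with potentials $a_i$ and one extra node of potential $0$. We form it from $\tilde z$, using $\sigma_i=\ln(B_{ii}\tilde\mu_i/\tilde z_{ii})$. We round its intervals inward by at most $\beta$, keeping $0$ feasible, and solve it to within $\beta$ by Lemma 1. This gives $\tilde a$ such that the vector $u_i=\tilde\mu_i(1+\tilde a_i)$ lies in $\mathcal B$. Hence the repaired flow $\tilde z'$ also has its loads exactly in $\mathcal B$.

Compare this with an exact cycle that uses $z$ and $a_i=u_i/\mu_i-1$. By (4), all quantities involved depend on $z$ with moderate Lipschitz constants that do not depend on $\beta$. So $Q(a)\ge\max Q-\beta'$, and $\tilde z'$ is entrywise within $\beta'$ of $z'$, where $\beta'=2^{O(L)}\beta$. There are two cases:

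- If $\max Q\le2\beta'$, the gap of $z$ is at most $2\beta'$, by Step 2 of the previous proof.
- Otherwise $Q(a)\ge\frac12\max Q$, and Lemma 5 applies.

On flows with loads in $\mathcal B$, the function $\Omega_\theta$ is Hölder continuous with exponent $1/2$ and a moderate constant. For small enough $\beta$, the computed cycle therefore turns a gap $G$ into at most $(1-1/2048)G+\delta$. Bit lengths do not accumulate, because $\mu^0$ enters the next cycle only through a cost coefficient.

Start from the diagonal flow with loads $\nu$, whose gap is moderate. After $O(L)$ cycles we have a flow $\hat z$ with gap $O(\delta)$. Since $\mu(\theta)\in\mathcal B$, the restricted maximizer is $z(\theta)$. Apply (2) and (3) at $z(\theta)$, and use that each $g_i$ is $(\theta/U^2)$-strongly convex:
$$\Omega_\theta(z(\theta))-\Omega_\theta(\hat z)\ge D(\hat z)+\frac{\theta}{2U^2}\|\hat\mu-\mu(\theta)\|_2^2.$$
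The second term controls the loads. By Pinsker's inequality, the first controls each ratio $\hat z_{ij}/\hat\mu_i$. Together with (4), this gives any relative accuracy $2^{-O(L)}$ when $\delta$ is small enough. Each cycle uses $O(L)$ flow calls. ∎

**Proof of Theorem 3.** Consider first a padded instance, and run the test of § 5.3.3.

We maintain that $\nu_i\le U$ and that $\nu_i$ is within a factor $1.1$ of $\mu_i(\theta)$. This holds initially by Lemma 4(a). By Lemma 4(b), one stage changes each optimal load by a factor of at most $e^{1/2}$. Since $1.1e^{1/2}<2$, the new optimal loads lie in $\mathcal B$. Lemma 6 then restores the invariant; its size conditions follow from Lemma 4(a). There are $O(RL)=O(L^2)$ stages.

Suppose $\Lambda\ge\lambda^*$. At the final $\theta$, the exact pair $(\ln w,\sigma)$ has every $r_i=1$. By Lemma 4(c), its cost is at most $k(1+\eta/4)$. Since $w_i=\sqrt{z_{ii}/B_{ii}}$ and $\sigma_i=\ln(B_{ii}\mu_i/z_{ii})$, Lemma 6 computes this pair accurately enough to give a certificate. By Lemma 2(b), padded instances are solved within a factor $e^{5\varepsilon}$ using $L^{O(1)}$ flow calls.

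For a general symmetric instance, choose $S=O(L)$ with $2\|A\|e^{-S/2}\le\varepsilon/4$, using $\|A\|\le2^{2L}$. Replace each $\varphi_i$ by $\min(\varphi_i,S)$, and replace $A$ by $A+(\varepsilon/4)I$. The new instance is padded.

For every allocation, the eigenvalue $\lambda(m)=\|F^{1/2}AF^{1/2}\|$ does not decrease. It increases by at most $\varepsilon/2$, because each entry of $F^{1/2}$ changes by at most $e^{-S/2}$ and the added loops have norm at most $\varepsilon/4$.

Solve the padded instance with an accuracy $\varepsilon'$ satisfying $(e^{5\varepsilon'}-1)(2^{2L}+1)\le\varepsilon/2$. This multiplies $L$ by only a constant. The resulting $m$ and $\hat\lambda$ satisfy $\lambda(m)\le\hat\lambda\le\lambda^*+\varepsilon$ in the original instance. ∎
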